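\documentclass[a4paper]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm,algpseudocode}
\usepackage[margin=0.9in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bigO}{\mathcal{O}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator*{\argmin}{arg\,min}

\begin{document}
\title{Replacing the Dimension by the Effective Nullity of the Jacobian in the Complexity of Derivative-Free Least-Squares Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We present a deterministic, model-based derivative-free method for nonlinear least-squares problems in $n$ variables. Assuming only that the Jacobian is Lipschitz continuous, it finds a point with gradient norm at most $\epsilon$ using $\bigO(d\epsilon^{-2}+n\epsilon^{-1})$ residual evaluations. Here $d\leq n$ is the effective nullity of the Jacobian, a weighted count of its small singular values. This improves the $\bigO(n^3\epsilon^{-2})$ guarantee for the solver DFO-LS, and also the later $\bigO(n\epsilon^{-2})$ bounds, which are optimal in terms of $n$ and $\epsilon$ alone. For inverse problems with a smoothing regularizer, our leading term does not depend on $n$. The method grows its interpolation set from the smallest singular directions of an old Jacobian, and takes a step as soon as the predicted decrease is proportional to the number of points used. It requires no knowledge of $d$, $\epsilon$ or the Lipschitz constant. We also prove a lower bound for deterministic methods in high dimension, which shows that the weights defining $d$ cannot be improved.
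\end{abstract}

\section{Introduction}

In derivative-free optimization (DFO), the main cost is usually the number of evaluations of the objective. We consider the nonlinear least-squares problem
\begin{equation}\label{eq_problem}
\min_{x\in\R^n} f(x):=\|r(x)\|^2,\qquad r:\R^n\to\R^m,
\end{equation}
where an evaluation returns the vector $r(x)$. The Jacobian $J(x)$ has Lipschitz constant $L$, but is not available. We ask how many evaluations are needed to find a point with $\|\nabla f\|\leq\epsilon$.

The solver DFO-LS of Cartis, Fiala, Marteau and Roberts \cite{CFMR}, which builds on \cite{CR19}, uses linear models for $r$ based on $p+1\geq n+1$ points. Its complexity guarantee \cite[Theorem A.8 and Corollary A.9]{CFMR} is $\bigO(\kappa_H\kappa_d^2p\epsilon^{-2})$ evaluations, where $\kappa_d=\bigO(pL^2)$ and $\kappa_H$ is an assumed bound on the model Hessians. This is at least cubic in $n$, and the analysis also assumes uniform bounds on $r$ and $J$.

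Since then, the dependence on $n$ has been reduced to $\bigO(n\epsilon^{-2})$, using either finite differences \cite{Grapiglia,CS} or random subspaces \cite{CS}; see also \cite{CR23,CR26,CSS}. For general smooth objectives in high dimension, Xia and Yuan \cite{XY} show that this order is optimal. Further progress must therefore come from a finer measure of problem size than $n$. We show that the least-squares structure provides one.

\paragraph{Algorithm and complexity contributions}
Let $\sigma_1(x)^2,\ldots,\sigma_n(x)^2$ be the eigenvalues of $J(x)^\top J(x)$, and define the \emph{effective nullity}
\begin{equation}\label{eq_d}
d(x):=\sum_{i=1}^n\frac{L\|r(x)\|}{L\|r(x)\|+\sigma_i(x)^2}\;\leq\; n,
\end{equation}
with $d(x):=0$ if $r(x)=0$. Let $d\geq1$ bound $d(x)$ at the iterates, which all lie in the initial level set, and write
\[ R:=\|r(x_0)\|,\qquad T:=LR^3\epsilon^{-2}. \]
Our main result (Theorem~\ref{thm_main} and Corollary~\ref{cor_main}) is that
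\begin{equation}\label{eq_headline}
\bigO\big(dT+n\sqrt{T}\big)
\end{equation}
evaluations suffice, plus an additive product of two logarithms. Its main features are:
\begin{description}
\item[\normalfont\textit{Weaker assumptions:}] No bounds on $r$, $J$ or the model Hessians are assumed. The size of the Jacobian enters only through $\log\|J(x_0)\|$ in the additive term. No rank condition or spectral gap is needed, and the singular vectors may vary with $x$;
\item[\normalfont\textit{Smaller leading term:}] For $T\geq1$, \eqref{eq_headline} is always $\bigO(nT)$. It is smaller by a factor of order $n/d$ once $T\geq(n/d)^2$. For a standard family of regularized problems, $d$ is bounded independently of $n$ (Corollary~\ref{cor_tikhonov}); and,
\item[\normalfont\textit{Adaptivity:}] The method has one parameter, an initial guess for $L$. Any positive value may be used, and a poor guess only affects constants which are independent of $n$ and $\epsilon$.
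\end{description}

\paragraph{Lower bound contribution}
One might hope that large singular values could be omitted from \eqref{eq_d} altogether. Theorem~\ref{thm_lower} shows that, for deterministic methods, they cannot. It gives problems in which almost all singular values are large, but $\Omega(dT)$ evaluations are still required.

\paragraph{Comparisons to Related Work}
When Jacobians are available, Marumo, Okuno and Takeda \cite{MOT} obtain $\bigO(T)$ iterations for a Levenberg--Marquardt method with damping proportional to $\|r(x_k)\|$; see also Nesterov \cite{Nesterov}. We use the same damping. Finite differencing makes each such iteration cost $n$ evaluations, and our contribution is to reduce the amortized cost to $\bigO(d)$.

The closest results in spirit replace $n$ by the trace of the curvature \cite{YYFL}. They benefit from \emph{small} curvature in most directions and use randomization; Peng, Tang and Jia \cite{PTJ} study the price of determinism in that setting. Our bound benefits from \emph{large} curvature, and is deterministic. To our knowledge, no earlier DFO bound depends on \eqref{eq_d}, although $n-d(x)$ is the familiar effective dimension of ridge regression \cite{Zhang}.

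Several ingredients are borrowed. Taking steps from a growing set of fewer than $n+1$ points is the reduced initialization of \cite{CFMR}, which we apply at every iteration. Reusing old curvature information appears in lazy Hessian methods \cite{DCJ}, and giving separate treatment to a small, difficult subspace appears in the recursive projection method \cite{SK}. Our enlargement of subspaces by preconditioned corrections resembles Davidson's method \cite{Davidson}. The lower bound adapts the chain function of Carmon, Duchi, Hinder and Sidford \cite{CDHS}.

Like the theory in \cite{CFMR}, our results are for noiseless evaluations and no constraints. They concern a new algorithm, rather than the DFO-LS software. We solve its convex subproblems exactly, and count only evaluations of $r$.

\paragraph{Paper Structure}
Section~\ref{sec_algo} describes the algorithm. We prove its convergence and complexity in Section~\ref{sec_conv}, and the lower bound in Section~\ref{sec_lower}. Section~\ref{sec_conclusion} concludes.

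\section{General Algorithmic Framework}\label{sec_algo}

We allow any $m,n\geq1$. Norms are Euclidean for vectors and spectral for matrices, and $B(x,\Delta)$ is a closed ball. For positive definite $H$, we write $\|w\|_H:=(w^\top Hw)^{1/2}$. For $A\in\R^{m\times n}$ and $\lambda>0$, let
\[ \nu(A,\lambda):=\lambda\tr\big((A^\top A+\lambda I)^{-1}\big)\in(0,n]. \]
This is nondecreasing in $\lambda$, and $d(x)=\nu(J(x),L\|r(x)\|)$ when $r(x)\neq0$.

\subsection{Growing Interpolation Models}

Suppose we have a point $x$, a radius $\rho>0$ and a subspace $W$ with orthonormal basis $\{q_t\}$. Interpolating $r$ at $x$ and the points $x+(\rho/\sqrt n)q_t$ gives a linear map $\widehat J:W\to\R^m$, defined by
\begin{equation}\label{eq_interp}
\widehat Jq_t:=\frac{r(x+(\rho/\sqrt n)q_t)-r(x)}{\rho/\sqrt n}.
\end{equation}
Given a damping parameter $\lambda>0$, the step and predicted decrease are
\begin{equation}\label{eq_step}
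s:=\argmin_{w\in W}\ \|r(x)+\widehat Jw\|^2+\lambda\|w\|^2,\qquad
P:=\|r(x)\|^2-\|r(x)+\widehat Js\|^2-\lambda\|s\|^2.
\end{equation}
The optimality condition for $s$, and minimization along a single direction $w$, give respectively
\begin{equation}\label{eq_P}
P=\|\widehat Js\|^2+\lambda\|s\|^2,\qquad
\big(r(x)^\top\widehat Jw\big)^2\leq P\big(\|\widehat Jw\|^2+\lambda\|w\|^2\big)\quad\text{for all }w\in W.
\end{equation}

Algorithm~\ref{alg_grow} chooses $W$ using a reference matrix $A$, which will be the most recent full interpolation Jacobian. It begins with about $\nu(A,\lambda)$ directions. At each level it doubles both the number of singular directions and the decrease it demands.

\begin{algorithm}[H]
\caption{Growing phase.}\label{alg_grow}
\begin{algorithmic}[1]
\Require Point $x$ with known $r(x)$, matrix $A\in\R^{m\times n}$, and $\lambda,\rho>0$.
\State Let $H:=A^\top A+\lambda I$ have eigenvalues $h_1\leq\cdots\leq h_n$ and orthonormal eigenvectors $v_1,\ldots,v_n$.
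\State Set $p:=\lceil\nu(A,\lambda)\rceil$, $V_j:=\operatorname{span}\{v_i:i\leq\min(2^jp,n)\}$ for $j\geq0$, and $W_{-1}:=\{0\}$.
\For{$j=0,1,2,\ldots$}
\State Set $W_j:=V_j+H^{-1}A^\top(\widehat J-A)W_{j-1}$.\label{ln_W}
\State Extend the orthonormal basis of $W_{j-1}$ to one of $W_j$, and extend $\widehat J$ to $W_j$ using \eqref{eq_interp}.
\State Compute $s$ and $P$ from \eqref{eq_step} with $W=W_j$.
\State If $P\geq2^j\lambda\rho^2$ or $W_j=\R^n$, \textbf{return} $(\widehat J,s,P)$.
\EndFor
\end{algorithmic}
\end{algorithm}

Line~\ref{ln_W} needs $\widehat J$ only on $W_{j-1}$, where it is already known. Since the $V_j$ are nested, induction shows that the $W_j$ are nested too. Also $\dim W_j\leq2^jp+\dim W_{j-1}$, so the number of evaluations up to and including level $j$ is
\begin{equation}\label{eq_dim}
\dim W_j\leq\min\big(n,(2^{j+1}-1)p\big).
\end{equation}

\begin{definition}
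A growing phase which returns at level $j$ is \emph{paid} if $P\geq2^j\lambda\rho^2$, and \emph{full} if $W_j=\R^n$. We use the same words for the iteration containing it.
\end{definition}

Every growing phase is paid or full, and it may be both. The second term in line~\ref{ln_W} is there because $A$ is out of date. A slight rotation of the singular vectors can move a large gradient component into $V_j$, where it may cancel the component we are looking for. The extra directions let us correct for this, and they at most double the bound on the cost.

\subsection{Refining a Short Step}

Suppose a growing phase is full and $\|s\|\leq12\rho$. The gradient at $x+s$ may still be large if $\|\widehat J\|$ is large, so we take a few trust-region steps with $\widehat J$ held fixed. Let $t_i:=12\rho\,2^{-i}$, and let $i_*\geq0$ be the smallest integer with $\|\widehat J\|t_{i_*}\leq R$. Starting from $y_1:=x+s$, set
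\begin{equation}\label{eq_refine}
y_{i+1}:=y_i+a_i,\qquad a_i\in\argmin_{\|a\|\leq t_i}\|r(y_i)+\widehat Ja\|^2,\qquad i=1,\ldots,i_*.
\end{equation}
The \emph{refined point} is $y_{i_*+1}$, and computing it takes $i_*$ evaluations.

\subsection{Main Algorithm}

The complete method is Algorithm~\ref{alg_main}. As in DFO-LS, a short step triggers a safety phase, and this is where we reduce $\rho_k$. The output is a sequence of reported points $z_0,z_1,\ldots$, where $z_\ell$ is produced when $\rho_k=2^{-\ell}\rho_0$. Throughout, we write $\psi_k:=\|r(x_k)\|$, which is nonincreasing, and we assume $R=\psi_0>0$.

\begin{algorithm}[H]
\caption{Derivative-free least-squares with growing models.}\label{alg_main}
\begin{algorithmic}[1]
\Require Starting point $x_0\in\R^n$ and parameter $\mu_0>0$.
\State Evaluate $r(x_0)$, and set $\rho_0:=\sqrt{R/\mu_0}$ and $A_0:=0$.
\For{$k=0,1,2,\ldots$}
\State If $\psi_k=0$, report $x_k$ and \textbf{terminate}.
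\State Set $\lambda_k:=\mu_k\psi_k$, and call Algorithm~\ref{alg_grow} with $(x_k,A_k,\lambda_k,\rho_k)$ to get $(J_k,s_k,P_k)$.
\State Initialize $(x_{k+1},A_{k+1},\mu_{k+1},\rho_{k+1}):=(x_k,A_k,\mu_k,\rho_k)$.
\State If the growing phase was full, set $A_{k+1}:=J_k$.
\If{the growing phase was full \textbf{and} $\|s_k\|\leq12\rho_k$}
\State \underline{Safety Phase}: Report the refined point from \eqref{eq_refine}, and set $\rho_{k+1}:=\rho_k/2$.
\ElsIf{$\|r(x_k+s_k)\|\leq\psi_k-P_k/(4\psi_k)$}
\State \underline{Successful Phase}: Set $x_{k+1}:=x_k+s_k$.
\Else
\State \underline{Unsuccessful Phase}: Set $\mu_{k+1}:=2\mu_k$.
\EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

Since $\nu(0,\lambda)=n$, iteration $0$ is full. After that, there is no schedule for recomputing the full Jacobian. This happens only when the growing phase cannot find enough decrease in a proper subspace.

\section{Convergence Guarantees}\label{sec_conv}

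From \eqref{eq_step} and \eqref{eq_P}, we have $\lambda_k\|s_k\|^2\leq P_k\leq\psi_k^2$, and so $\|s_k\|\leq\rho_0$. Hence every point used in iteration $k$ lies in $B(x_k,24\rho_0)$. Our only assumption is the following.

\begin{assumption}\label{ass_smooth}
The function $r$ is $C^1$, and $J$ is Lipschitz continuous with constant $L$ on the convex hull of $\bigcup_kB(x_k,24\rho_0)$.
\end{assumption}

Enlarging $L$ if necessary, we take $L\geq\mu_0$. With this value of $L$ in \eqref{eq_d}, we define
\[ \kappa:=L/\mu_0\geq1,\qquad d:=\max\Big(1,\ \sup_k d(x_k)\Big)\leq n. \]

\subsection{Accuracy of Interpolation Models}

We begin with some standard estimates.

\begin{lemma}\label{lem_basic}
Suppose Assumption~\ref{ass_smooth} holds. Then:
\begin{enumerate}
\item[(i)] $\|(J_k-J(x_k))w\|\leq\frac12L\rho_k\|w\|$ for all $w$ in the domain of $J_k$.
\item[(ii)] $\mu_0\leq\mu_k\leq8L$ for all $k$, and at most $\log_2(8\kappa)$ iterations are unsuccessful.
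\item[(iii)] If iteration $k$ is successful, then $\psi_k-\psi_{k+1}\geq\frac14\mu_0\max(\|s_k\|,\rho_k)^2$. If it is also paid at level $j$, then $\psi_k-\psi_{k+1}\geq\frac14\,2^j\mu_0\rho_k^2$.
\item[(iv)] For $k'\leq k$, summing over the successful iterations $i$ with $k'\leq i<k$,
\[ \|x_k-x_{k'}\|\leq\sum_i\max(\|s_i\|,\rho_i)\leq\frac{4(\psi_{k'}-\psi_k)}{\mu_0\rho_k}. \]
\end{enumerate}
\end{lemma}

\begin{proof}
By Taylor's theorem, the error in each vector \eqref{eq_interp} is at most $L\rho_k/(2\sqrt n)$. There are at most $n$ of them, so the Cauchy--Schwarz inequality gives (i).

An iteration which is not a safety iteration is either paid or has $\|s_k\|>12\rho_k$. In both cases, \eqref{eq_P} gives
\begin{equation}\label{eq_Plower}
P_k\geq\lambda_k\max(\|s_k\|,\rho_k)^2.
\end{equation}
If also $\mu_k\geq4L$, then (i) and \eqref{eq_Plower} give
\[ \|r(x_k+s_k)-r(x_k)-J_ks_k\|\leq\tfrac12L\|s_k\|^2+\tfrac12L\rho_k\|s_k\|\leq\frac{LP_k}{\lambda_k}\leq\frac{P_k}{4\psi_k}. \]
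Since $\|r(x_k)+J_ks_k\|\leq(\psi_k^2-P_k)^{1/2}\leq\psi_k-P_k/(2\psi_k)$, the iteration is successful. Thus $\mu_k$ is doubled only when $\mu_k<4L$, which proves (ii).

Part (iii) follows from the acceptance test, together with \eqref{eq_Plower} or $P_k\geq2^j\lambda_k\rho_k^2$. For (iv), use $\max(\|s_i\|,\rho_i)\leq\max(\|s_i\|,\rho_i)^2/\rho_k$ and sum the first bound in (iii).
\end{proof}

Next, we show that the reported points are nearly stationary, whatever the size of the Jacobian.

\begin{lemma}\label{lem_refine}
Suppose Assumption~\ref{ass_smooth} holds, and $k$ is a safety iteration with $\rho_k=\rho$. Then the reported point $z$ satisfies
\begin{equation}\label{eq_grad}
\|\nabla f(z)\|\leq292LR\rho+45000L^2\rho^3,
\end{equation}
and the refinement uses at most $I_{\max}:=\log_2\big(109\kappa+24\|J(x_0)\|/\sqrt{\mu_0R}\big)$ evaluations.
\end{lemma}

\begin{proof}
Put $y_0:=x_k$ and $a_0:=s_k$, so that $\|a_i\|\leq t_i$ for $0\leq i\leq i_*$. All the $y_i$ lie in $B(x_k,24\rho)$, and on this ball $\|J(\cdot)-J_k\|\leq\eta:=25L\rho$ by Lemma~\ref{lem_basic}(i). Define
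\[ w_i:=r(y_i)+J_ka_i,\qquad e_i:=r(y_{i+1})-w_i,\qquad g_i:=\|J_k^\top w_i\|. \]
Then $\|e_i\|\leq\eta t_i$ and $\|w_i\|\leq\|r(y_i)\|$, and so $\|r(z)\|\leq R+2\eta t_0$. The optimality condition for $s_k$ gives $g_0=\lambda_k\|s_k\|\leq96LR\rho$.

For $i\geq1$, the optimality condition for \eqref{eq_refine} says that $a_i$ minimizes $a\mapsto w_i^\top J_ka$ over $\|a\|\leq t_i$. Since $w_i=w_{i-1}+e_{i-1}+J_ka_i$, we get
\[ t_ig_i=-w_i^\top J_ka_i\leq t_ig_{i-1}+\|e_{i-1}\|\,\|J_ka_i\|-\|J_ka_i\|^2\leq t_ig_{i-1}+\tfrac14\|e_{i-1}\|^2. \]
As $t_{i-1}=2t_i$, this gives $g_i\leq g_{i-1}+\eta^2t_i$, and hence $g_{i_*}\leq g_0+\eta^2t_0$. Using $\|J_k\|t_{i_*}\leq R$, we conclude
\[ \tfrac12\|\nabla f(z)\|=\|J(z)^\top r(z)\|\leq g_{i_*}+\|J_k\|\,\|e_{i_*}\|+\eta\|r(z)\|\leq g_0+2\eta R+3\eta^2t_0, \]
which gives \eqref{eq_grad}.

Lastly, the definition of $i_*$ gives $2^{i_*}\leq1+24\|J_k\|\rho/R$. By Lemma~\ref{lem_basic}(i) and (iv), and since $L\rho_0^2=\kappa R$, we have $\|J_k\|\rho\leq\|J(x_0)\|\rho_0+4\kappa R+\frac12\kappa R$. Thus $i_*\leq I_{\max}$.
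\end{proof}

\subsection{Analysis of the Growing Phase}

The next result is the core of our analysis. It says that if no level predicts enough decrease, then either the full step is short or the reference matrix is far out of date. The error allowed in the reference matrix does not shrink with $\rho$.

\begin{lemma}\label{lem_key}
Suppose a call to Algorithm~\ref{alg_grow} is not paid, so that it is full and returns a matrix $\widehat J\in\R^{m\times n}$. If $\|\widehat J-A\|\leq\frac12\sqrt\lambda$, then the returned step satisfies $\|s\|\leq12\rho$.
\end{lemma}

\begin{proof}
Define $E:=\widehat J-A$, $\Gamma:=H^{-1}A^\top E$ and $g:=\widehat J^\top r(x)$. For levels $j$ beyond the last one, set $W_j:=\R^n$. Then for all $j\geq0$,
\begin{equation}\label{eq_nest}
V_j\subseteq W_j\qquad\text{and}\qquad\Gamma W_j\subseteq W_{j+1}.
\end{equation}
For every $w$ we have $\|Ew\|\leq\frac12\|w\|_H$. Since $\|H^{-1/2}A^\top\|\leq1$, this gives
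\begin{equation}\label{eq_contract}
\|\Gamma w\|_H\leq\tfrac12\|w\|_H\qquad\text{and}\qquad
\big(\|\widehat Jw\|^2+\lambda\|w\|^2\big)^{1/2}\leq\|w\|_H+\|Ew\|\leq\tfrac32\|w\|_H.
\end{equation}
The predicted decrease on $W_j$ is less than $2^j\lambda\rho^2$ at every level visited, and hence at every later level too. So \eqref{eq_P} and \eqref{eq_contract} give
\begin{equation}\label{eq_level}
|g^\top w|\leq\tfrac32\,2^{j/2}\sqrt\lambda\,\rho\,\|w\|_H\qquad\text{for all }j\geq0\text{ and }w\in W_j.
\end{equation}

By \eqref{eq_contract}, $I+\Gamma$ is invertible, with inverse $\sum_{i\geq0}(-\Gamma)^i$. Define $\widetilde g:=(I+\Gamma^\top)^{-1}g$. If $v\in V_j$, then $\Gamma^iv\in W_{j+i}$ by \eqref{eq_nest}. Applying \eqref{eq_level} at level $j+i$ to the $i$-th term, we get
\begin{equation}\label{eq_neumann}
|\widetilde g^\top v|\leq\sum_{i\geq0}|g^\top\Gamma^iv|
\leq\tfrac32\sqrt\lambda\,\rho\,\|v\|_H\sum_{i\geq0}2^{(j+i)/2}\,2^{-i}
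\leq\sqrt{27\cdot2^j\lambda}\;\rho\,\|v\|_H.
\end{equation}

Now write $\widetilde g_i:=v_i^\top\widetilde g$ and $S_t:=\sum_{i\leq t}\widetilde g_i^2/h_i$ for $t=1,\ldots,n$. Given $t$, let $j\geq0$ be the smallest integer with $2^jp\geq t$, so $2^j\leq1+2t/p$. The vector $v=\sum_{i\leq t}(\widetilde g_i/h_i)v_i$ lies in $V_j$ and has $\widetilde g^\top v=\|v\|_H^2=S_t$. Thus \eqref{eq_neumann} gives
\[ S_t\leq27\lambda\rho^2(1+2t/p). \]
Let $u:=H^{-1}\widetilde g$. Summing by parts with $1/h_{n+1}:=0$, and recalling that the $h_t$ are nondecreasing,
\[ \|u\|^2=\sum_{t=1}^nS_t\Big(\frac1{h_t}-\frac1{h_{t+1}}\Big)
\leq27\rho^2\Big(\frac{\lambda}{h_1}+\frac2p\sum_{t=1}^n\frac{\lambda}{h_t}\Big)\leq81\rho^2, \]
where the last step uses $h_1\geq\lambda$ and $p\geq\nu(A,\lambda)$.

It remains to compare $u$ with $s=-(\widehat J^\top\widehat J+\lambda I)^{-1}g$. We have
\[ g=(I+\Gamma^\top)Hu=(H+E^\top A)u=(\widehat J^\top\widehat J+\lambda I)u-\widehat J^\top Eu, \]
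and so $s=-u+(\widehat J^\top\widehat J+\lambda I)^{-1}\widehat J^\top Eu$. Since $\|(\widehat J^\top\widehat J+\lambda I)^{-1}\widehat J^\top\|\leq1/(2\sqrt\lambda)$, we conclude that $\|s\|\leq\frac54\|u\|\leq12\rho$.
\end{proof}

\subsection{Global Convergence and Complexity}

We can now prove our main result. The cost of a paid iteration is charged to the decrease in $\psi_k$, and the cost of an unpaid one to the decrease in $\sqrt{\psi_k}$.

\begin{theorem}\label{thm_main}
Suppose Assumption~\ref{ass_smooth} holds. Then for every integer $\ell\geq0$, after at most
\begin{equation}\label{eq_count}
136\,d\,4^\ell+90\,\kappa(n+1)2^\ell+(\ell+1)I_{\max}
\end{equation}
evaluations, Algorithm~\ref{alg_main} has either terminated at a zero of $r$, or reported a point $z_\ell$ satisfying \eqref{eq_grad} with $\rho=2^{-\ell}\rho_0$. In particular, if it does not terminate, then $\lim_{k\to\infty}\rho_k=0$ and $\lim_{\ell\to\infty}\|\nabla f(z_\ell)\|=0$.
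\end{theorem}

\begin{proof}
Let $\rho:=2^{-\ell}\rho_0$, so $R/(\mu_0\rho^2)=4^\ell$, and consider the iterations with $\rho_k\geq\rho$. At most $\ell+1$ of these are safety iterations. By Lemma~\ref{lem_basic}, at most $\log_2(8\kappa)$ are unsuccessful and at most $4\cdot4^\ell$ are successful. Hence the algorithm terminates or reports $z_\ell$, and Lemma~\ref{lem_refine} gives the gradient bound.

It remains to count evaluations. The refinements use at most $(\ell+1)I_{\max}$, and apart from these, each iteration uses at most $n+1$. For $k\geq1$, let $k'$ be the last full iteration before $k$. Then $A_k=J_{k'}$, and $\rho_{k'}\leq2\rho_k$ because the radius changes only on full iterations. Every successful iteration $k\geq1$ belongs to at least one of the following three groups.

\emph{Iterations with $\psi_k\leq4L\rho_k^2$.} By Lemma~\ref{lem_basic}(iii), there are at most $16\kappa$ of these for each value of $\rho_k$, and so at most $16\kappa(\ell+1)$ in total.

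\emph{Unpaid iterations.} Such an iteration is full and has $\|s_k\|>12\rho_k$. Because each of them is full, the corresponding intervals $[k',k)$ are disjoint. Thus there are at most $\ell+1+\log_2(8\kappa)$ of them for which $k'$ is not successful.

Suppose instead that $k'$ is successful, so that Lemma~\ref{lem_basic}(iv) bounds both $\|x_k-x_{k'}\|$ and $\rho_{k'}$. By Lemma~\ref{lem_key} and Lemma~\ref{lem_basic}(i),
\[ \tfrac12\sqrt{\mu_0\psi_k}\leq\tfrac12\sqrt{\lambda_k}<\|J_k-J_{k'}\|\leq L\|x_k-x_{k'}\|+L\rho_{k'}\leq\frac{8\kappa(\psi_{k'}-\psi_k)}{\rho}. \]
With $b:=\rho\sqrt{\mu_0}/(64\kappa)$, this gives $\psi_{k'}-\psi_k\geq4b\sqrt{\psi_k}$. Lemma~\ref{lem_basic}(iii) also gives $\psi_{k'}-\psi_k\geq\frac14\mu_0\rho^2\geq2b^2$. Averaging the two bounds yields
\[ \sqrt{\psi_{k'}}\geq\sqrt{\psi_k}+b. \]
So there are at most $\sqrt R/b=64\kappa2^\ell$ such iterations.

\emph{Paid iterations with $\psi_k>4L\rho_k^2$.} Let $\Lambda:=L\psi_{k'}$. Then $\lambda_k\leq8\Lambda$ and $\Lambda\geq L\psi_k>L^2\rho_{k'}^2$, so Lemma~\ref{lem_basic}(i) gives $\|A_k-J(x_{k'})\|^2\leq\Lambda/4$. Therefore
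\[ J(x_{k'})^\top J(x_{k'})+\Lambda I\preceq2A_k^\top A_k+\tfrac32\Lambda I\preceq2(A_k^\top A_k+8\Lambda I). \]
Inverting and taking traces,
\[ \nu(A_k,\lambda_k)\leq\nu(A_k,8\Lambda)\leq16\,\nu(J(x_{k'}),\Lambda)=16\,d(x_{k'}), \]
so the growing phase has $p\leq17d$. Suppose it returns at level $j$. By \eqref{eq_dim} and Lemma~\ref{lem_basic}(iii), the number of evaluations in this iteration, including the trial point, is at most
\[ 2^{j+1}p\leq34\,d\,2^j\leq\frac{136\,d\,(\psi_k-\psi_{k+1})}{\mu_0\rho^2}. \]
Summing over $k$, this group uses at most $136\,d\,4^\ell$ evaluations.

Including iteration $0$ and the safety and unsuccessful iterations, the number of iterations outside the last group is at most
\[ 1+2\big(\ell+1+\log_2(8\kappa)\big)+16\kappa(\ell+1)+64\kappa2^\ell\leq89\kappa2^\ell, \]
where we use $\ell+1\leq2^\ell$ and $\log_2(8\kappa)\leq3\kappa$. Charging $n+1$ evaluations to each of them, and one for $r(x_0)$, gives \eqref{eq_count}.
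\end{proof}

In terms of the target accuracy, the bound reads as follows.

\begin{corollary}\label{cor_main}
Suppose Assumption~\ref{ass_smooth} holds, and $T=LR^3\epsilon^{-2}\geq1$. Then Algorithm~\ref{alg_main} reports a point $z$ with $\|\nabla f(z)\|\leq\epsilon$ after $\bigO(\kappa T)$ iterations and
\begin{equation}\label{eq_final}
\bigO\Big(\kappa\,d\,T+\kappa^{3/2}\,n\sqrt T+I_{\max}\log(2\kappa T)\Big)
\end{equation}
evaluations, where the implied constants are absolute. The choice $\mu_0=L$ gives $\kappa=1$.
\end{corollary}

\begin{proof}
Choose $\ell$ with $300\sqrt{\kappa T}\leq2^\ell<600\sqrt{\kappa T}$. Then $\rho=2^{-\ell}\rho_0$ satisfies $\rho\leq\epsilon/(300LR)$ and $L\rho^2\leq R/90000$. So the right-hand side of \eqref{eq_grad} is at most $293LR\rho\leq\epsilon$. The counts follow from \eqref{eq_count} and the first paragraph of its proof.
\end{proof}

\begin{remark}
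Only the later iterates matter as $\epsilon\to0$. For any fixed $k_0$, all but finitely many iterations have $k'\geq k_0$. So the same proof allows the supremum defining $d$ to be restricted to $k\geq k_0$, at the price of an additive constant independent of $\epsilon$.
\end{remark}

As an example, consider fitting a discretized function with a smoothness penalty. Let $D\in\R^{(n+1)\times n}$ be the first-difference matrix with mesh width $1/(n+1)$ and zero boundary values.

\begin{corollary}\label{cor_tikhonov}
Suppose $r(x)=(F(x),\alpha Dx)$ for some $\alpha>0$, and Assumption~\ref{ass_smooth} holds. Then \eqref{eq_final} holds with $d\leq\max\big(1,\pi\sqrt{LR}/(4\alpha)\big)$, for every $n$.
\end{corollary}

\begin{proof}
The singular values of $D$ are $2(n+1)\sin(i\pi/(2n+2))\geq2i$, for $i=1,\ldots,n$. Since $J^\top J\succeq\alpha^2D^\top D$ and $\psi_k\leq R$,
\[ d(x_k)\leq\sum_{i\geq1}\frac{LR}{LR+4\alpha^2i^2}\leq\int_0^\infty\frac{LR\,\mathrm{d}t}{LR+4\alpha^2t^2}=\frac{\pi\sqrt{LR}}{4\alpha}.\qedhere \]
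\end{proof}

Here $F$ is arbitrary apart from its smoothness, $f$ need not be convex, and the algorithm is not told about $D$.

\section{Optimality of the Leading Term}\label{sec_lower}

In \eqref{eq_d}, a singular value with $\sigma_i^2=KL\|r\|$ has weight about $1/K$. We now show that this is the correct order. We consider all deterministic methods which start at $x_0=0$ and choose each point as a function of the residual vectors seen so far. A reported point is counted as an evaluation.

\begin{theorem}\label{thm_lower}
There is an absolute constant $c>0$ with the following property. Let $L,R,\epsilon>0$, $K\geq1$ and $n\geq2$, and suppose $T=LR^3\epsilon^{-2}$ satisfies $K/c\leq T\leq cn/\log n$. Then for every deterministic method there is $r:\R^n\to\R^n$, with $L$-Lipschitz Jacobian, $\|r(0)\|=R$ and $\|J(0)\|\leq2\sqrt{KLR}$, such that:
\begin{enumerate}
\item[(i)] at every $x$, at most $q$ singular values of $J(x)$ are less than $\sqrt{KLR}$, where $q=\bigO((T/K)\log n)$;
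\item[(ii)] $d(x)\leq2n/K$ whenever $f(x)\leq f(0)$; and
\item[(iii)] $\|\nabla f\|>\epsilon$ at each of the first $\lfloor cnT/K\rfloor$ points evaluated.
\end{enumerate}
\end{theorem}

\subsection{A Family of Hard Problems}

We use the gated chain, radial truncation and quadratic term of \cite{CDHS}, in modified form. The new feature is that each link of the chain is multiplied by a hidden coordinate of a separate, strongly penalized variable $z$. A method learns nothing about a link until it has found that coordinate.

Fix a smooth nondecreasing function $\Psi$ with $\Psi=0$ on $(-\infty,\frac12]$ and $\Psi=1$ on $[1,\infty)$, and let $\Phi(t):=6+\arctan t\in[4,8]$. Fix a smooth function $\chi_1$ with $\chi_1(t)=t$ on $[-12,12]$, whose derivative has compact support and values in $[0,1]$. For $S\geq1$ and $\varrho>0$, define
\[ \chi(t):=S\chi_1(t/S),\qquad \Pi(y):=\big(1-\Psi(\|y\|/(2\varrho))\big)\,y. \]
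Then $|\chi(t)|\leq|t|$ and $\|\Pi(y)\|\leq2\varrho$. The map $\Pi$ is the identity for $\|y\|\leq\varrho$, and vanishes for $\|y\|\geq2\varrho$. There is an absolute constant $C_0\geq1$ such that, in every dimension,
\[ \Psi'\leq C_0,\qquad\|\mathrm{D}\Pi\|\leq C_0,\qquad\|\mathrm{D}^2\Pi\|\leq C_0/\varrho. \]
Given a chain length $M\geq1$, we set
\[ \varrho:=\big(12C_0(1+8C_0)+3\big)\sqrt M,\qquad Q:=20\varrho^2,\qquad\gamma:=1/(32C_0). \]
Take orthonormal vectors $e_1,\ldots,e_M\in\R^q$ and orthonormal vectors $u_1,\ldots,u_M\in\R^{n-q}$. For $(y,z)\in\R^q\times\R^{n-q}$, write $\xi_0:=1$, $\xi_t:=e_t^\top\Pi(y)$ and $\zeta_t:=u_t^\top z$, and define
\begin{equation}\label{eq_hard}
\phi(y,z):=\tfrac12\|y\|^2-\sum_{t=1}^M\Psi(\xi_{t-1})\Phi(\xi_t)\chi(\zeta_t),\qquad
\bar r(y,z):=\Big(z,\ \frac{Q+\phi(y,z)}{\sqrt Q}\Big).
\end{equation}
Let $\bar f:=\|\bar r\|^2$.

\begin{lemma}\label{lem_hard}
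There is an absolute constant $C_1\geq1$ such that, everywhere,
\begin{equation}\label{eq_hess}
\|\nabla^2_{yy}\phi\|\leq C_1S,\qquad\|\nabla^2_{yz}\phi\|\leq C_1,\qquad\|\nabla^2_{zz}\phi\|\leq C_1/S.
\end{equation}
Moreover, $\|\nabla\bar f(y,z)\|>2\gamma$ whenever $\xi_M\leq\frac12$.
\end{lemma}

\begin{proof}
Let $\Sigma(\xi,\zeta)$ be the sum in \eqref{eq_hard}. We have $|\chi|=\bigO(S)$, $|\chi'|\leq1$ and $|\chi''|=\bigO(1/S)$. So $\nabla^2_{\xi\xi}\Sigma$ is tridiagonal with entries $\bigO(S)$, $\nabla^2_{\xi\zeta}\Sigma$ is bidiagonal with entries $\bigO(1)$, and $\nabla^2_{\zeta\zeta}\Sigma$ is diagonal with entries $\bigO(1/S)$. Also $\|\nabla_\xi\Sigma\|=\bigO(S\sqrt M)$, while $\|\mathrm{D}^2\Pi\|=\bigO(1/\sqrt M)$. The chain rule now gives \eqref{eq_hess}.

For the second claim, suppose that $\xi_M\leq\frac12$ and $\|\nabla\bar f\|\leq2\gamma$. With $\theta:=1+\phi/Q$, this implies
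\begin{equation}\label{eq_stat}
\|\theta\nabla_y\phi\|\leq\gamma\qquad\text{and}\qquad
\big|\zeta_t-\theta\,\Psi(\xi_{t-1})\Phi(\xi_t)\chi'(\zeta_t)\big|\leq\gamma\quad\text{for all }t.
\end{equation}
Hence $|\zeta_t|\leq8|\theta|+1$, and so $|\Sigma|\leq64M(|\theta|+1)\leq Q(|\theta|+1)/10$. It follows that $\theta\geq1-(|\theta|+1)/10$, which forces $\theta\geq9/11$. In particular, $\|\nabla_y\phi\|\leq2\gamma$.

If $\|y\|\geq2\varrho$, then $\nabla_y\phi=y$, which is too large. So $\|y\|<2\varrho$, and therefore $\theta\leq1+\frac1{10}+(\theta+1)/10$, that is, $\theta\leq4/3$. Thus $|\zeta_t|<12$, so that $\chi(\zeta_t)=\zeta_t$ and $\chi'(\zeta_t)=1$. Each entry of $\nabla_\xi\Sigma$ is then at most $12(1+8C_0)$ in absolute value, which gives
\[ \|y\|\leq\|\nabla_y\phi\|+12C_0(1+8C_0)\sqrt M<\varrho. \]
Hence $\Pi$ is the identity near $y$.

Let $t\leq M$ be the first index with $\xi_t<1$. Then $\Psi(\xi_{t-1})=1$, so \eqref{eq_stat} gives $\zeta_t\geq36/11-\gamma\geq3$. It also gives $\zeta_{t+1}\geq-\gamma$ if $t<M$. Omitting the term containing $\zeta_{t+1}$ when $t=M$, we get
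\[ e_t^\top\nabla_y\phi=\xi_t-\Phi'(\xi_t)\zeta_t-\Psi'(\xi_t)\Phi(\xi_{t+1})\zeta_{t+1}
\leq\xi_t-\frac{3}{1+\xi_t^2}+8C_0\gamma\leq-\frac12+\frac14. \]
This contradicts $\|\nabla_y\phi\|\leq2\gamma\leq1/16$.
\end{proof}

\subsection{Proof of the Lower Bound}

\begin{proof}[Proof of Theorem~\ref{thm_lower}]
We first fix the parameters. The ratio $Q/M$ is an absolute constant. Let $M$ be the largest integer for which $Q\leq\gamma^2T/(C_1^2K)$, and let $q:=M+\lceil64\varrho^2\log n\rceil$. If $c$ is small enough, the conditions on $T$ give
\[ M\geq1,\qquad M=\Theta(T/K),\qquad q=\bigO((T/K)\log n),\qquad M\leq q\leq n/(4K). \]
Set $S:=2C_1K$, $\sigma:=\sqrt{KLR}$ and $\alpha:=R/\sqrt Q$. For $x=(x',x'')\in\R^q\times\R^{n-q}$, define
\[ r(x):=\alpha\,\bar r(y,z),\qquad\text{where}\quad y=\frac{\sigma x'}{S\alpha},\quad z=\frac{\sigma x''}{\alpha}, \]
and append zero residuals so that $m=n$.

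Only one component of $r$ is nonlinear. By \eqref{eq_hess}, its Hessian has norm at most
\[ \frac{\alpha}{\sqrt Q}\cdot\frac{\sigma^2}{\alpha^2}\cdot\frac{2C_1}{S}=\frac{\sigma^2}{KR}=L. \]
Since $\phi(0,0)=0$ and $\nabla\phi(0,0)=(0,-6u_1)$, we have $\|r(0)\|=R$ and $\|J(0)\|\leq2\sigma$. The first block of $r$ is $\sigma x''$, so $J^\top J\succeq\operatorname{diag}(0,\sigma^2I_{n-q})$. This proves (i). It also gives $d(x)\leq q+n/K$ when $\|r(x)\|\leq R$, which proves (ii). By Lemma~\ref{lem_hard}, at any point with $\xi_M\leq\frac12$,
\begin{equation}\label{eq_large}
\|\nabla f(x)\|>\frac{2\gamma\alpha\sigma}{S}=\frac{\gamma}{C_1}\sqrt{\frac{LR^3}{KQ}}\geq\epsilon.
\end{equation}

We now choose the vectors $e_t$ and $u_t$. Divide the evaluations into $M$ batches, each of $\lfloor n/2\rfloor$ points. During batch $t$, answer using \eqref{eq_hard} with only the first $t-1$ terms of the sum; these involve only vectors which have already been chosen. After batch $t$, choose:
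\begin{itemize}
\item a unit vector $u_t$ orthogonal to $u_1,\ldots,u_{t-1}$ and to the $z$-component of every point in batch $t$; and
\item a unit vector $e_t$ orthogonal to $e_1,\ldots,e_{t-1}$, with $e_t^\top\Pi(y)\leq\frac12$ at every point in batches $1,\ldots,t$.
\end{itemize}
The first choice is possible because $t-1+\lfloor n/2\rfloor<n-q$. For the second, we use the spherical cap bound \cite[Lemma 2.2]{Ball}: if $e$ is uniform on the unit sphere of $\R^N$, $v$ is a unit vector and $0\leq\beta<1$, then $\mathbb{P}(e^\top v\geq\beta)\leq\exp(-N\beta^2/2)$. We apply this in the orthogonal complement of $e_1,\ldots,e_{t-1}$, which has dimension $N\geq64\varrho^2\log n$, with $\beta=1/(4\varrho)$. Since $\|\Pi(y)\|\leq2\varrho$, each condition fails with probability at most $n^{-2}$. There are fewer than $n^2$ conditions, so a suitable $e_t$ exists.

At a point in batch $t$, term $t$ of the sum vanishes because $\zeta_t=0$. Every term $i>t$ vanishes because $\xi_{i-1}\leq\frac12$. So all our answers agree with the final function $r$, and the method evaluates these same points when it is run on $r$. All $M\lfloor n/2\rfloor=\Omega(nT/K)$ of them have $\xi_M\leq\frac12$, and so \eqref{eq_large} gives (iii) for small enough $c$.
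\end{proof}

\begin{remark}\label{rem_sharp}
Suppose also that $T\geq K^2$. Then Algorithm~\ref{alg_main} with $\mu_0=L$ solves every problem with property (ii) and the stated bounds on $J$ and $r(0)$ in $\bigO(nT/K)$ evaluations. So its complexity on this class is optimal among deterministic methods, up to an absolute constant.

Furthermore, \eqref{eq_final} cannot hold for any deterministic method if $d(x)$ is replaced by $\sum_i\omega\big(\sigma_i(x)^2/(L\|r(x)\|)\big)$, where $\omega$ is bounded and nonincreasing with $\omega(K)=o(1/K)$. Indeed, by (i), such a bound with $\kappa=1$ would be $\bigO(qT+n\omega(K)T+n\sqrt T)$ on our examples. Taking first $K$, then $T$, and then $n$ large would contradict (iii).
\end{remark}

\section{Conclusion}\label{sec_conclusion}

We have given a deterministic derivative-free method for nonlinear least-squares problems with evaluation complexity $\bigO(d\epsilon^{-2}+n\epsilon^{-1})$, where $d$ is the effective nullity of the Jacobian. It needs fewer assumptions on the problem than the theory for DFO-LS, and its leading term can be independent of the dimension. The saving comes from sampling the small singular directions first, and sampling the others only when the first do not predict enough decrease.

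Our lower bound shows that the weights in $d$ are of the right order for deterministic methods in high dimension. We do not claim that the term $n\epsilon^{-1}$ is optimal, or that the weights are optimal for randomized methods. These questions remain open, as do the extension to noisy residuals and the practical performance of the method.

\begin{thebibliography}{99}\small
\bibitem{Ball} K.~Ball, \emph{An elementary introduction to modern convex geometry}, in Flavors of Geometry, Cambridge University Press, 1997.
\bibitem{CDHS} Y.~Carmon, J.~C. Duchi, O.~Hinder and A.~Sidford, \emph{Lower bounds for finding stationary points I}, Math. Program., 184 (2020).
\bibitem{CFMR} C.~Cartis, J.~Fiala, B.~Marteau and L.~Roberts, \emph{Improving the flexibility and robustness of model-based derivative-free optimization solvers}, arXiv:1804.00154, 2018.
\bibitem{CR19} C.~Cartis and L.~Roberts, \emph{A derivative-free Gauss--Newton method}, Math. Program. Comput., 11 (2019).
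\bibitem{CR23} C.~Cartis and L.~Roberts, \emph{Scalable subspace methods for derivative-free nonlinear least-squares optimization}, Math. Program., 199 (2023).
\bibitem{CR26} C.~Cartis and L.~Roberts, \emph{A note on the complexity of random subspace model-based methods for derivative-free optimization}, arXiv:2608.17307, 2026.
\bibitem{CS} A.~Chaudhry and K.~Scheinberg, \emph{On complexity of model-based derivative-free methods}, arXiv:2510.14935, 2025.
\bibitem{CSS} A.~Chaudhry, K.~Scheinberg and S.~Sun, \emph{Powell-style model-based derivative-free optimization with complexity guarantees}, arXiv:2609.09441, 2026.
\bibitem{Davidson} E.~R. Davidson, \emph{The iterative calculation of a few of the lowest eigenvalues and corresponding eigenvectors of large real-symmetric matrices}, J. Comput. Phys., 17 (1975).
\bibitem{DCJ} N.~Doikov, E.~M. Chayti and M.~Jaggi, \emph{Second-order optimization with lazy Hessians}, in International Conference on Machine Learning, 2023.
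\bibitem{Grapiglia} G.~N. Grapiglia, \emph{Worst-case evaluation complexity of a derivative-free quadratic regularization method}, Optim. Lett., 18 (2024).
\bibitem{MOT} N.~Marumo, T.~Okuno and A.~Takeda, \emph{Accelerated-gradient-based generalized Levenberg--Marquardt method with oracle complexity bound and local quadratic convergence}, arXiv:2204.12016, 2022.
\bibitem{Nesterov} Y.~Nesterov, \emph{Modified Gauss--Newton scheme with worst case guarantees for global performance}, Optim. Methods Softw., 22 (2007).
\bibitem{PTJ} Y.~Peng, Z.~Tang and W.~Jia, \emph{Lower bounds for smooth nonconvex zeroth-order optimization: the price of determinism under low curvature trace}, arXiv:2610.27550, 2026.
\bibitem{SK} G.~M. Shroff and H.~B. Keller, \emph{Stabilization of unstable procedures: the recursive projection method}, SIAM J. Numer. Anal., 30 (1993).
\bibitem{XY} Y.~Xia and X.-T. Yuan, \emph{On global joint lower bounds in zeroth-order nonconvex optimization}, arXiv:2610.19652, 2026.
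\bibitem{YYFL} P.~Yue, L.~Yang, C.~Fang and Z.~Lin, \emph{Zeroth-order optimization with weak dimension dependency}, in Conference on Learning Theory, 2023.
\bibitem{Zhang} T.~Zhang, \emph{Learning bounds for kernel regression using effective data dimensionality}, Neural Comput., 17 (2005).
\end{thebibliography}

\end{document}
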